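# The exact overshoot exponent of sampled-data PD consensus on undirected networks with a given spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far double integrators can drift apart before they agree, when they run a PD protocol with non-periodic sampled-data exchange. The graph is undirected and connected. Only a bound $\bar\lambda\in(0,1)$ on the second largest eigenvalue of its weighted adjacency matrix is known, together with a bound $\bar\tau$ on the sampling intervals. We assume that all modes in $[-1,\bar\lambda]$ are uniformly exponentially stable, which known LMIs certify for any number $n$ of agents. We prove that the worst-case amplification of the largest disagreement is nevertheless $n^{\gamma}$, up to a factor $O(\log n)$, with $0<\gamma<1$. The exponent is determined by the first contact of an explicit family of ellipses with the instability region of one two-dimensional mode. We give a closed formula that equals $\gamma$ for all sufficiently small $\bar\tau$ and is a lower bound otherwise. For graphs of bounded degree the exponent is at most $\gamma/2$, and this value is approached as the degree bound grows.

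## I. Introduction

Consensus protocols let robots, vehicles and sensors agree on a common value through local exchanges. In a large network the designer seldom knows the graph or the transmission times, so guarantees are best stated in terms of a few global parameters. For mobile agents, convergence is only part of the requirement. Collisions and loss of contact depend on the largest error of any single agent during the transient.

Stability under non-periodic sampling has a large literature; see Fridman [3] and the survey of Hetel *et al.* [4]. Zareh *et al.* [2] considered a PD protocol in which each agent uses its own current state and the sampled states of its neighbors. In [1] the same authors obtained four LMIs that guarantee consensus and involve only the gains, a bound $\bar\tau$ on the sampling intervals, and a bound $\bar\lambda$ on the second largest eigenvalue of the weighted adjacency matrix. The number of agents plays no role in their test. Later work treats asynchronous sampling [5] and changing topologies [6].

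The effect of size on transients has mostly been studied for strings and directed graphs. Seiler *et al.* [7] showed that predecessor following amplifies disturbances. Tangerman *et al.* [8] and Herman *et al.* [9] proved exponential amplification in asymmetric platoons. Tegling *et al.* [10] showed that second-order consensus can lose stability on growing directed graphs. Hansson and Tegling [11] obtained size-independent bounds in the maximum norm by changing the protocol. Menon and Baras [12] proposed undirected expanders as a way to improve stability margins.

In this paper we determine how far the size-independent guarantee of [1] extends to individual agents. Let $\Gamma_n$ be the largest factor by which the maximal disagreement can grow, over all sampling sequences and all graphs with at most $n$ nodes that respect $\bar\tau$ and $\bar\lambda$. The modal analysis of [1] gives $\Gamma_n=O(n)$. Suppose that $0<\bar\lambda<1$ and that the modes in $[-1,\bar\lambda]$ are uniformly exponentially stable, as they are when the LMIs of [1] hold. We prove that
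$$c\,\frac{n^{\gamma}}{\log n}\le\Gamma_n\le C\,n^{\gamma}\log n,\qquad 0<\gamma<1,$$
and we identify $\gamma$. Thus neither a sharper analysis nor another fixed choice of such gains can remove the dependence on $n$. For example, with unit gains, $\bar\lambda=1/2$ and sufficiently small $\bar\tau$, the exponent is $\gamma\approx0.286$. We know of no earlier matching bounds for a prescribed spectral gap.

Several ingredients have precedents.

- Our ellipses are, for integer branching, the $\ell^p$ spectra of homogeneous trees; see Kamber [13].
- Estimating an $\ell^p$ numerical range through two-point inequalities goes back to Liskevich and Perelmuter [14]. Ozawa [15] combined a spectral bound with a convexity argument to control entropy.
- Deducing transient growth from approximate eigenvectors is standard [16], and so is the boundedness of irreducible matrix semigroups with spectral radii at most one [17].
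- Our extremal graphs reproduce an asymmetric platoon of length $\Theta(\log n)$, so the mechanism of growth is that of [8], [9].

The main new step is Lemma 4. It shows that the tree ellipses control the $\ell^p$ resolvent of *every* graph with the given gap, away from the real segment $[-1,\bar\lambda]$.

Section II fixes the notation and Section III states the problem. Section IV contains the results and their proofs. Section V evaluates the exponent for the gains used in [1], and Section VI lists what remains open.

## II. Notation and Preliminaries

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple, undirected and connected, with at least two nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$. The weighted adjacency matrix $W$ acts by $(Wf)_i=\delta_i^{-1}\sum_{j\in\mathcal N_i}f_j$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$. Given $\bar\lambda\in(0,1)$, we call $\mathcal G$ *admissible* if $\lambda_2\le\bar\lambda$.

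Put $\pi_i=\delta_i/(2|\mathcal E|)$ and $\pi_*=\min_i\pi_i$. Then $\pi_*\ge n^{-2}$, and $\pi_*\ge(\bar\delta n)^{-1}$ if all degrees are at most $\bar\delta$. For $f,g\in\mathbb C^n$ let
$$\langle f,g\rangle=\sum_i\pi_if_i\bar g_i,\qquad \|f\|_p^p=\sum_i\pi_i|f_i|^p,\qquad \operatorname{osc}f=\max_{i,j}|f_i-f_j|.$$
The norms are nondecreasing in $p$, and
$$\|f\|_p\le\|f\|_\infty\le\pi_*^{-1/p}\|f\|_p. \tag{1}$$
The matrix $W$ is self-adjoint for this inner product. On an admissible graph every real $g$ therefore satisfies
$$\langle Wg,g\rangle\le\bar\lambda\|g\|_2^2+\|g\|_1^2. \tag{2}$$

The following consequence of Friedman's theorem [18], [19] is needed only for the bounded-degree examples.

**Lemma 1.** For every integer $r\ge3$ and every sufficiently large even $N$, there is a simple $r$-regular graph on $N$ nodes whose adjacency eigenvalues, apart from the largest one, have modulus at most $3\sqrt r$.

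We write $\mathrm i$ for the imaginary unit, $|\cdot|$ for the Euclidean norm on $\mathbb C^2$, and $\|\cdot\|$ for the induced matrix norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the gains, $\bar\lambda$ and $\bar\tau$. We also use that, for $0<\theta<1$,
$$s\mapsto \sinh(\theta s)/\sinh s\quad\text{is decreasing on }(0,\infty), \tag{3}$$
which holds because $x\coth x$ is increasing.

## III. Problem Statement

Let $k_p,k_d>0$. The sampling instants satisfy $t_0=0$, $0<t_{k+1}-t_k\le\bar\tau$ and $t_k\to\infty$. On $[t_k,t_{k+1})$ the protocol of [1] is
$$\dot x_i=v_i,\qquad \dot v_i=\frac1{\delta_i}\sum_{j\in\mathcal N_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)-k_px_i-k_dv_i .$$
The mode associated with an eigenvalue $z$ of $W$ obeys
$$\dot y(t)=Ay(t)+zBy(t_k),\qquad A=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\quad B=\begin{bmatrix}0&0\\k_p&k_d\end{bmatrix}.$$
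Although the eigenvalues of $W$ are real, we shall need this system for all $z\in\mathbb C$. Put $G_z=A+zB$ and $F(h)=\int_0^he^{A\sigma}d\sigma\,B$. The transition matrix over an interval of length $h$ is
$$M_z(h)=e^{Ah}+zF(h)=I+hG_z+\tfrac{h^2}{2}AG_z+O(h^3). \tag{4}$$

A *word* is a finite, possibly empty, sequence $\mathbf h=(h_1,\dots,h_N)$ in $(0,\bar\tau]$. Its duration is $|\mathbf h|=\sum_k h_k$, and we set $\Phi_z(\mathbf h)=M_z(h_N)\cdots M_z(h_1)$. Substituting $W$ for $z$ in the polynomial entries gives the transition matrix $\Phi_W(\mathbf h)$ of the network state $Y=(x,v)$. The last interval may be cut short, so words describe the state at all times.

Let $\mathcal S$ be the set of $z\in\mathbb C$ for which there are $C_z,\eta_z>0$ with $\|\Phi_z(\mathbf h)\|\le C_ze^{-\eta_z|\mathbf h|}$ for all words. Let $\mathcal U=\mathbb C\setminus\mathcal S$.

**Assumption A.** $0<\bar\lambda<1$ and $[-1,\bar\lambda]\subset\mathcal S$.

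This holds for all sufficiently small $\bar\tau$, by Lemma 2(b) below. It also holds whenever the LMIs of [1, Theorem 3] are feasible. Indeed, these are strict, so for every $z\in[-1,\bar\lambda]$ the functional
$$V=y^TPy+(\bar\tau-t+t_k)\int_{t_k}^t\dot y^TR\dot y$$
satisfies $\dot V\le-\varepsilon(|y|^2+|\dot y|^2)$ for some $\varepsilon>0$; compare [3]. On a sampling interval of length $h$ we have $h|y(t_k)|^2\le2\int(|y|^2+\bar\tau^2|\dot y|^2)$. Hence $y^TPy$ is multiplied by at most $1-\varepsilon' h$ from one sample to the next, for a fixed $\varepsilon'>0$.

The *disagreement* of a state and the *overshoot* of a graph are
$$D(Y)=\max_{i,j}\big|(x_i-x_j,\;v_i-v_j)\big|,\qquad \Gamma(\mathcal G)=\sup_{\mathbf h}\ \sup_{D(Y)\le1}D\big(\Phi_W(\mathbf h)Y\big),$$
where the supremum is over real states. For complex states, splitting into real and imaginary parts gives $D(\Phi_W(\mathbf h)Y)\le2\Gamma(\mathcal G)D(Y)$. The mode $\lambda_1=1$ does not affect $D$.

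We seek the growth of $\Gamma_n$, the maximum of $\Gamma(\mathcal G)$ over admissible graphs with at most $n$ nodes. We write $\Gamma_{n,\bar\delta}$ when the degrees are also required to be at most $\bar\delta$.

## IV. Transient properties

We first study one mode with a complex parameter. We then find which complex parameters an admissible graph can imitate, and combine the two analyses.

### A. Stability analysis of complex modes

**Lemma 2.**

(a) The set $\mathcal S$ is open, and $C_z,\eta_z$ can be chosen uniformly on its compact subsets. If $z\in\mathcal U$ and $T>0$, some word satisfies $T\le|\mathbf h|\le T+\bar\tau$ and $\|\Phi_z(\mathbf h)\|\ge1/2$.

(b) If $G_z$ is not Hurwitz, then $z\in\mathcal U$. A compact set on which $G_z$ is Hurwitz lies in $\mathcal S$ for all sufficiently small $\bar\tau$.

(c) On each compact subset of $\overline{\mathcal S}\setminus\{0,1\}$, the matrices $\Phi_z(\mathbf h)$ are bounded uniformly in $z$ and $\mathbf h$.

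*Proof:* (a) For $z$ in a bounded set, $\|M_z(h)\|\le e^{O(h)}$ and $\|F(h)\|=O(h)$. So $\Phi_z(\mathbf h)$ is bounded and Lipschitz in $z$, uniformly over words of duration at most $T+\bar\tau$.

Suppose that $\|\Phi_z(\mathbf h)\|<1/2$ for all words with duration in $[T,T+\bar\tau]$. Then the bound $3/4$ holds for these words in a neighborhood of $z$. Any word splits into such blocks and a remainder of duration less than $T$. This gives uniform exponential decay on that neighborhood. The supposition holds for some $T$ if $z\in\mathcal S$, and it must fail for every $T$ if $z\in\mathcal U$.

(b) The first claim follows from $M_z(t/N)^N\to e^{tG_z}$. For the second, let $P_z>0$ solve $G_z^*P_z+P_zG_z=-I$. By (4), $M_z(h)^*P_zM_z(h)=P_z-hI+O(h^2)$, uniformly on the compact set.

(c) Fix $z\ne0,1$. The complex span of the matrices $\Phi_z(\mathbf h)$ is an algebra containing $I$. It is finite-dimensional, hence closed, so by (4) it contains $G_z$ and $AG_z$. Since $\det G_z=k_p(1-z)\neq0$, it contains $G_z^{-1}$, hence $A$, and hence $B$. In terms of matrix units,
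$$A+B=E_{12},\qquad BE_{12}=k_pE_{22},\qquad B=k_pE_{21}+k_dE_{22}.$$
So the span is all of $\mathbb C^{2\times2}$. Choose four words whose matrices $X_1,\dots,X_4$ form a basis. They remain a basis near $z$.

On $\mathcal S$ every product has spectral radius at most one, and by continuity the same holds on $\overline{\mathcal S}$. There we have $|\operatorname{tr}(\Phi_z(\mathbf h)X_j)|\le2$ for $j=1,\dots,4$. These four inequalities bound $\Phi_z(\mathbf h)$ locally uniformly, and compactness completes the proof. $\square$

### B. The ellipses associated with the spectral gap

For $s\ge0$ and $0\le\theta<1$, let $E(s,\theta)\subset\mathbb C$ be the filled ellipse centered at $0$ whose real and imaginary semi-axes are
$$\frac{\cosh\theta s}{\cosh s}\qquad\text{and}\qquad\frac{\sinh\theta s}{\cosh s}.$$
Its boundary consists of the points $\cosh(\theta s+\mathrm i\alpha)/\cosh s$ with $\alpha\in\mathbb R$, and its foci are $\pm1/\cosh s$. Define
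$$\bar s=\operatorname{arcosh}(1/\bar\lambda),\qquad \Sigma_\theta=\bigcup_{s\ge\bar s}E(s,\theta).$$
The ellipses shrink to $0$ as $s\to\infty$, so $\Sigma_\theta$ is a compact subset of the open unit disc. It increases with $\theta$, and $\Sigma_0=[-\bar\lambda,\bar\lambda]$.

Writing $\rho=1/\cosh s$, the support function of $E(s,\theta)$ is
$$H(\rho,\varphi)=\max_{z\in E(s,\theta)}\operatorname{Re}(e^{-\mathrm i\varphi}z)=\rho\sqrt{\cosh^2\theta s-\sin^2\varphi}.$$
We extend it continuously by $H(0,\varphi)=0$. The support function of $\Sigma_\theta$ is $\bar H(\varphi)=\max_{\rho\le\bar\lambda}H(\rho,\varphi)$.

**Lemma 3.** Let $0<\theta<1$.

(a) The function $H(\cdot,\varphi)$ is concave on $[0,1]$, the set $\Sigma_\theta$ is convex, and
$$H(\rho,\varphi)\le\bar H(\varphi)+\max\{\rho-\bar\lambda,0\}/\bar\lambda. \tag{5}$$

(b) There is $c_\theta>0$ such that $\operatorname{dist}(z,\Sigma_{\theta'})\ge c_\theta(\theta-\theta')$ whenever $0\le\theta'<\theta$ and $z$ is not an interior point of $\Sigma_\theta$.

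*Proof:* (a) The derivative of $x\mapsto\cosh(\theta\operatorname{arcosh}x)$ at $x=\cosh s$ is $\theta\sinh(\theta s)/\sinh s$. By (3), this function is concave on $[1,\infty)$. The function $x\mapsto\sqrt{x^2-\sin^2\varphi}$ is concave and increasing there. So their composition $\psi$ is concave, and so is its perspective $H=\rho\,\psi(1/\rho)$.

By concavity of the support functions, a convex combination of points of the ellipses with parameters $\rho_1,\rho_2$ lies in the ellipse whose parameter is the same combination of $\rho_1,\rho_2$. Thus $\Sigma_\theta$ is convex. For $\rho>\bar\lambda$, concavity gives $H(\rho,\varphi)\le(\rho/\bar\lambda)H(\bar\lambda,\varphi)$. Together with $H\le1$, this yields (5).

(b) The ratio $\cosh(\theta's)/\cosh(\theta s)$ decreases in $s$ and is at least $\sinh(\theta's)/\sinh(\theta s)$. Hence $\Sigma_{\theta'}\subset\beta\Sigma_\theta$ with $\beta=\cosh(\theta'\bar s)/\cosh(\theta\bar s)$. The convex set $\Sigma_\theta$ contains a disc of some radius $r_0>0$ about $0$. It therefore contains the $(1-\beta)r_0$-neighborhood of $\Sigma_{\theta'}$. Finally, convexity of $\cosh$ gives $1-\beta\ge(1-1/\cosh\theta\bar s)(\theta-\theta')/\theta$. $\square$

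**Lemma 4.** Let $\mathcal G$ be admissible, $2<p<\infty$ and $\theta=1-2/p$. For all $z\in\mathbb C$ and $f\in\mathbb C^n$,
$$\operatorname{dist}(z,\Sigma_\theta)\,\|f\|_p\le\|(zI-W)f\|_p+\bar\lambda^{-1}\|f\|_{p/2}.$$

*Proof:* Normalize $\|f\|_p=1$. With powers taken entrywise, put
$$g=|f|^{p/2},\qquad \zeta=\langle Wf,\,f|f|^{p-2}\rangle,\qquad \rho=\langle Wg,g\rangle .$$
Give the edge $e=\{i,j\}$ the weight $\mu_e=(|f_i|^p+|f_j|^p)/(2|\mathcal E|)$. These weights sum to one. Grouping terms by edges gives $\zeta=\sum_e\mu_e\zeta_e$ and $\rho=\sum_e\mu_e\rho_e$, where
$$\zeta_e=\frac{f_j\bar f_i|f_i|^{p-2}+f_i\bar f_j|f_j|^{p-2}}{|f_i|^p+|f_j|^p},\qquad \rho_e=\frac{2|f_if_j|^{p/2}}{|f_i|^p+|f_j|^p},$$
and $\zeta_e=\rho_e=0$ if $f_if_j=0$.

If $f_if_j\ne0$, order the endpoints so that $f_j/f_i=e^{2s/p+\mathrm i\alpha}$ with $s\ge0$. Then
$$\zeta_e=\frac{\cosh(\theta s-\mathrm i\alpha)}{\cosh s},\qquad \rho_e=\frac1{\cosh s}.$$
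So $\operatorname{Re}(e^{-\mathrm i\varphi}\zeta_e)\le H(\rho_e,\varphi)$ for every edge and every $\varphi$. By Jensen's inequality and Lemma 3(a),
$$\operatorname{Re}(e^{-\mathrm i\varphi}\zeta)\le H(\rho,\varphi)\le\bar H(\varphi)+\max\{\rho-\bar\lambda,0\}/\bar\lambda .$$

By (2), $\rho-\bar\lambda\le\|g\|_1^2=\|f\|_{p/2}^p\le\|f\|_{p/2}$. Since $\Sigma_\theta$ is convex, it follows that $\operatorname{dist}(\zeta,\Sigma_\theta)\le\|f\|_{p/2}/\bar\lambda$. Hölder's inequality gives $|z-\zeta|\le\|(zI-W)f\|_p$. Adding the last two bounds proves the lemma. $\square$

We next find where $\Sigma_\theta$ first meets a parameter for which $G_z$ is not Hurwitz. Let $\kappa=k_d^2/k_p$, and let $u_{\max}\in(0,1)$ be the positive root of $1-u-\kappa u^2/2$. For $0<u<u_{\max}$, define positive numbers $\rho(u)$ and $a(u)$ by
$$\rho(u)^2=\Big(1-\frac{u}{3+\kappa u}\Big)\Big(1-u-\frac{\kappa u^2}2\Big),\qquad a(u)^2=\Big(1-\frac{u}{3+\kappa u}\Big)\Big(1-\frac{u}{1+\kappa u}\Big). \tag{6}$$
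The function $\rho(u)$ decreases strictly from $1$ to $0$. Let $\bar u$ solve $\rho(\bar u)=\bar\lambda$, and set
$$\theta_0=\frac{\operatorname{arcosh}\big(a(\bar u)/\bar\lambda\big)}{\operatorname{arcosh}(1/\bar\lambda)},\qquad \gamma_0=1-\theta_0. \tag{7}$$

**Lemma 5.** We have $0<\theta_0<1$. The matrix $G_z$ is Hurwitz on all of $\Sigma_{\theta_0}$ except at two conjugate points $z_0,\bar z_0$ on the boundary of $E(\bar s,\theta_0)$, where it has an imaginary eigenvalue. These points lie in no $\Sigma_\theta$ with $\theta<\theta_0$. As $\bar\lambda$ runs from $0$ to $1$, $\gamma_0$ increases strictly from $0$ to $1$.

*Proof:* After a change of the time unit we may take $k_p=1$ and $k_d=\sqrt\kappa$. The characteristic polynomial of $G_z$ is $\xi^2+(1-z)(k_d\xi+1)$. It vanishes at $\xi=\mathrm i\omega$ exactly when $z=Z(\mathrm i\omega)$, where
$$Z(\xi)=1+\frac{\xi^2}{1+k_d\xi},\qquad Z(\mathrm i\omega)=\frac{1+(\kappa-1)\omega^2+\mathrm ik_d\omega^3}{1+\kappa\omega^2}. \tag{8}$$

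Fix $u\in(0,u_{\max})$. Put $\nu=\kappa u$ and $m=3+\nu-u$, and define $b>0$ by $b^2=\nu um/(2+2\nu)$. Expanding (6) gives $a^2-b^2=\rho^2$, and clearly $a<1$. So the ellipse with semi-axes $a,b$ is $E_u=E(s(u),\theta(u))$, where
$$\cosh s(u)=1/\rho,\qquad \cosh\big(\theta(u)s(u)\big)=a/\rho,\qquad 0<\theta(u)<1.$$

By (8), $Z(\mathrm i\omega)\in E_u$ if and only if $Q(\omega^2)\le0$, where
$$Q(w)=\frac{(1+(\kappa-1)w)^2}{a^2}+\frac{\kappa w^3}{b^2}-(1+\kappa w)^2 .$$
Substitution gives
$$Q(u)=\tfrac{1+\nu}{m}\big[(1+\nu-u)(3+\nu)+2u-(1+\nu)m\big]=0,$$
$$Q'(u)=\tfrac{2(1+\nu)}{m}\big[(\kappa-1)(3+\nu)+3-\kappa m\big]=0 .$$
Also $Q(0)=a^{-2}-1>0$. Hence $Q(w)=\kappa b^{-2}(w-u)^2(w+w_0)$ with $w_0>0$. The curve (8) therefore meets $E_u$ only at the two boundary points $Z(\pm\mathrm i\sqrt u)$. The rest of $E_u$ is connected and contains $0$, where $G_0=A$ is Hurwitz. So $G_z$ is Hurwitz on the rest of $E_u$.

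We claim that $\theta(u)$ is strictly increasing. From (6),
$$\frac{\sinh^2s}{\sinh^2\theta s}=\frac{1-\rho^2}{b^2}=1+\frac{2}{\nu(3+\nu)}+\frac{2(1+\nu)}{\nu(3+\nu)m}. \tag{9}$$
The middle term on the right decreases in $u$. The logarithmic derivative of the last term, multiplied by $u$, is
$$-\frac1{1+\nu}-\frac{\nu}{3+\nu}+\frac{u-\nu}{m}.$$
This is clearly negative if $\nu\ge u$. If $\nu<u<1$, it is negative because $(u-\nu)/m<1/2<1/(1+\nu)$. Thus (9) decreases strictly while $s(u)$ increases. By (3), this forces $\theta(u)$ to increase strictly.

Now $\theta_0=\theta(\bar u)$. Every $s>\bar s$ equals $s(u)$ for some $u>\bar u$, and then $E(s,\theta_0)$ lies in the interior of $E_u$. For $\theta<\theta_0$, the ellipse $E(\bar s,\theta)$ lies in the interior of $E_{\bar u}$. This proves the claims about $z_0=Z(\mathrm i\sqrt{\bar u})$, as well as the monotonicity of $\gamma_0$.

As $u\to0$, we have $s\to0$ and (9) diverges, so $\theta\to0$. As $u\to u_{\max}$, we have $\rho\to0$ while $a$ has a positive limit, so $\theta\to1$. $\square$

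### C. Disagreement among agents

Assumption A is in force throughout this subsection. The *overshoot exponent* is
$$\boxed{\ \gamma=1-\theta_*,\qquad \theta_*=\min\{\theta:\ \Sigma_\theta\cap\mathcal U\ne\emptyset\}.\ } \tag{10}$$

By Lemmas 2(b) and 5, the set in (10) contains $\theta_0$. To see that the minimum is attained, take points of $E(s_j,\theta_j)\cap\mathcal U$ along a minimizing sequence. The $s_j$ are bounded because $\mathcal U$ avoids a neighborhood of $0$, and $\mathcal U$ is closed, so we may pass to a limit. Since $\Sigma_0\subset\mathcal S$, we have $\theta_*>0$. Therefore
$$0<\gamma_0\le\gamma<1. \tag{11}$$

Each point of $\Sigma_{\theta_*}$ is a limit of points of sets $\Sigma_\theta$ with $\theta<\theta_*$, so $\Sigma_{\theta_*}\subset\overline{\mathcal S}$. We fix a point $z_*\in\Sigma_{\theta_*}\cap\mathcal U$. By minimality it has the form
$$z_*=\frac{\cosh(\theta_*s_*+\mathrm i\alpha)}{\cosh s_*},\qquad s_*\ge\bar s, \tag{12}$$
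and $z_*\ne0,1$.

**Theorem 6.** Under Assumption A, every admissible graph satisfies
$$\Gamma(\mathcal G)\le C\,\pi_*^{-\gamma/2}\log(1/\pi_*).$$

*Proof:* Choose a closed rectangle $\mathcal R\subset\mathcal S$ whose interior contains $[-1,\bar\lambda]$. Let $\mathcal C$ be the boundary of $\mathcal R\cup\Sigma_{\theta_*}$. Both sets are convex and have $0$ as an interior point, so $\mathcal C$ is a rectifiable Jordan curve surrounding $[-1,\bar\lambda]$. It does not depend on the graph, and it lies in $\overline{\mathcal S}\setminus\{0,1\}$.

Let $W_0$ be the restriction of $W$ to the vectors of zero $\pi$-mean. Take such a vector $g$ with $\|g\|_\infty\le1$, take $z\in\mathcal C$, and let $f=(zI-W_0)^{-1}g$. Self-adjointness gives $\|f\|_2\le C$. Put
$$\Lambda=\log(1/\pi_*)\ge\log2,\qquad \theta=\theta_*-\frac{\theta_*}{2+\Lambda},\qquad p=\frac2{1-\theta}\in\Big(2,\frac2\gamma\Big).$$

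If $2<r\le p/2$, then $1-2/r\le\theta_*-\gamma$. For such $r$, Lemmas 3(b) and 4 give $\|f\|_r\le C(1+\|f\|_{r/2})$. At most $\log_2(2/\gamma)$ applications bring the index down to $2$ or less, so $\|f\|_{p/2}\le C$.

At the index $p$ itself, Lemma 3(b) gives $\operatorname{dist}(z,\Sigma_\theta)\ge c/\Lambda$. Lemma 4 then gives $\|f\|_p\le C\Lambda$. Since $\Lambda/p\le(\gamma\Lambda+1)/2$, inequality (1) yields
$$\|f\|_\infty\le C\Lambda\,\pi_*^{-\gamma/2}. \tag{13}$$

Subtracting the $\pi$-means of $x$ and $v$ from the initial state changes no disagreement, and leaves entries of modulus at most $D(Y)$. On such states, Cauchy's formula reads
$$\Phi_{W_0}(\mathbf h)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Phi_z(\mathbf h)\otimes(zI-W_0)^{-1}\,dz .$$
The first factor is bounded by Lemma 2(c), and the second by (13). $\square$

For the lower bound we construct graphs on which $z_*$ is almost an eigenvalue.

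**Lemma 7.** Let $\mathcal G$ be admissible with $n$ nodes, and let $\varepsilon>0$. If a nonconstant $f\in\mathbb C^n$ satisfies $\operatorname{osc}\big((W-z_*I)f\big)\le\varepsilon\operatorname{osc}f$, then $\Gamma(\mathcal G)\ge c/(\varepsilon\log n)$.

*Proof:* Expand the state in an orthonormal eigenbasis of $W$. Assumption A, Lemma 2(a) and (1) with $p=2$ give
$$D(\Phi_W(\mathbf h)Y)\le Cne^{-c|\mathbf h|}D(Y).$$
Choose $T=O(\log n)$ such that this factor is at most $1/4$ whenever $|\mathbf h|\ge T$.

By Lemma 2(a), there are a word $(h_1,\dots,h_N)$ with duration in $[T,T+\bar\tau]$ and a unit vector $y_0$ such that the sequence $y_k=M_{z_*}(h_k)y_{k-1}$ has $|y_N|\ge1/2$. By Lemma 2(c), $|y_k|\le C$ for all $k$. Telescoping with (4) gives
$$\Phi_W(\mathbf h)(y_0\otimes f)-y_N\otimes f=\sum_{k=1}^N\Phi_W(h_{k+1},\dots,h_N)\big[F(h_k)y_{k-1}\otimes(W-z_*I)f\big].$$

Apply the seminorm $D$, noting that $D(y\otimes f)=|y|\operatorname{osc}f$. The left side is at least $\frac14\operatorname{osc}f$. Since $\|F(h_k)\|\le Ch_k$, the right side is at most $C\,\Gamma(\mathcal G)(T+\bar\tau)\,\varepsilon\operatorname{osc}f$. $\square$

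Put $q=e^{2s_*}$. We call a graph *layered* if its nodes split into sets $\mathcal V_0,\dots,\mathcal V_L$, with $L\ge1$, such that:

1. every edge joins two consecutive layers;
2. the bipartite graph between $\mathcal V_l$ and $\mathcal V_{l+1}$ is biregular, and all singular values of its biadjacency matrix after the first are at most $\bar\lambda$ times the first;
3. the numbers $m_l$ of edges of these bipartite graphs satisfy $q_l:=m_l/m_{l-1}\ge q$ for $0<l<L$.

**Lemma 8.** A layered graph with $n$ nodes is admissible, and
$$\Gamma(\mathcal G)\ge\frac{c}{\log n}\exp\Big(\gamma s_*L-C\sum_{l=1}^{L-1}(q_l-q)\Big).$$

*Proof:* The vectors that are constant on each layer form a $W$-invariant subspace. Its orthogonal complement consists of the vectors with zero sum on each layer. For a real vector $f$ of the latter kind, condition 2 gives $\sum2f_if_j\le\bar\lambda\sum(f_i^2+f_j^2)$, where the sums run over the edges between any two consecutive layers. Hence $\langle Wf,f\rangle\le\bar\lambda\|f\|_2^2$.

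Now let $f$ take the real value $f_l$ on $\mathcal V_l$, with $f_L=0$. Put $m_{-1}=0$. Then
$$\sum_{l<L}2m_lf_lf_{l+1}\le\sum_{l<L}\big(q^{-1/2}m_l+q^{1/2}m_{l-1}\big)f_l^2\le\frac{2\sqrt q}{1+q}\sum_{l<L}(m_l+m_{l-1})f_l^2 ,$$
where the second step uses $m_l\ge qm_{l-1}$. Also $2\sqrt q/(1+q)=1/\cosh s_*\le\bar\lambda$. Combining the two cases, $\langle Wf,f\rangle\le\bar\lambda\|f\|_2^2$ on the hyperplane $\sum_{i\in\mathcal V_L}f_i=0$. By the Courant–Fischer theorem, $\lambda_2\le\bar\lambda$.

Next define a complex vector $f$, constant on layers, by
$$f_0=1,\qquad f_1=z_*,\qquad f_{l-1}+q_lf_{l+1}=(1+q_l)z_*f_l\quad(0<l<L).$$
Then $(W-z_*I)f$ vanishes outside $\mathcal V_L$ and equals $f_{L-1}-z_*f_L$ on $\mathcal V_L$. Moreover $\operatorname{osc}f\ge|1-z_*|>0$.

The recursion maps $(f_l,f_{l-1})$ to $(f_{l+1},f_l)$ by the matrix
$$J(q_l)=\begin{bmatrix}(1+1/q_l)z_*&-1/q_l\\1&0\end{bmatrix}.$$
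By (12), $J(q)$ has the two distinct eigenvalues $e^{-s_*\pm(\theta_*s_*+\mathrm i\alpha)}$. The larger modulus is $e^{-\gamma s_*}$. In an eigenbasis of $J(q)$, the norm of $J(q_l)$ is therefore at most $e^{-\gamma s_*}(1+C(q_l-q))$. It follows that
$$|f_{L-1}|+|f_L|\le C\exp\Big(-\gamma s_*L+C\sum_l(q_l-q)\Big).$$
Lemma 7 completes the proof. $\square$

We can now state the main result.

**Theorem 9.** Suppose that Assumption A holds, and let $\gamma$ be given by (10).

(a) For all $n\ge2$,
$$c\,\frac{n^\gamma}{\log n}\le\Gamma_n\le C\,n^\gamma\log n .$$

(b) For every degree bound $\bar\delta$, we have $\Gamma_{n,\bar\delta}\le C(\bar\delta n)^{\gamma/2}\log n$. For every $\varepsilon>0$ there is a $\bar\delta$ such that $\Gamma_{n,\bar\delta}\ge n^{\gamma/2-\varepsilon}$ for all sufficiently large $n$.

*Proof:* Both upper bounds follow from Theorem 6 and the bounds on $\pi_*$ in Section II.

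For the lower bound in (a), take layers of sizes
$$n_0=n_1=1,\qquad n_{l+1}=\lceil q\,n_{l-1}\rceil, \tag{14}$$
and join every node to all nodes of the adjacent layers. The biadjacency matrices have rank one, and $q_l=n_{l+1}/n_{l-1}\in[q,\,q+1/n_{l-1}]$. So the graph is layered. Furthermore,
$$q^{\lfloor l/2\rfloor}\le n_l\le\frac{q}{q-1}\,q^{\lfloor l/2\rfloor}.$$
Hence $\sum_l(q_l-q)\le C$, and the graph has at most $Ce^{s_*L}$ nodes. Take the largest $L$ for which it has at most $n$ nodes. Then $e^{s_*L}\ge cn$, and Lemma 8 gives the claim.

For the lower bound in (b), fix an integer $r\ge9/\bar\lambda^2$ and put $\tilde q=q(1+1/r)$. Choose an even $n_0$ beyond the thresholds of Lemma 1 for all degrees in $[r,2r]$. Define
$$n_l=n_0\,2^{\lfloor l\log_2\tilde q\rfloor},\qquad r_l=\big\lceil r\,n_0\,\tilde q^{\,l+1}/n_{l+1}\big\rceil\in[r,2r].$$
Let $A_l$ be the adjacency matrix of an $r_l$-regular graph on $n_l$ nodes given by Lemma 1. Join layers $l$ and $l+1$ by the biadjacency matrix $[A_l\ \cdots\ A_l]$, with $n_{l+1}/n_l$ blocks.

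This bipartite graph is biregular, and the ratio of its second singular value to its first is at most $3/\sqrt r\le\bar\lambda$. In particular it is connected. It has $m_l=r_ln_{l+1}$ edges, so
$$1\le\frac{m_l}{r\,n_0\,\tilde q^{\,l+1}}\le1+\frac1r,\qquad\text{and hence}\qquad q\le q_l\le q(1+1/r)^2\le q+3q/r.$$
The resulting graph is layered. Since $n_{l+1}/n_l\le2\tilde q\le4q$, its degrees are at most $10qr$.

For fixed $r$ it has $\Theta(\tilde q^{\,L})$ nodes, and $\log\tilde q\le2s_*+1/r$. Again take the largest $L$ that gives at most $n$ nodes. For large fixed $r$, Lemma 8 gives
$$\liminf_{n\to\infty}\frac{\log\Gamma_{n,\lceil10qr\rceil}}{\log n}\ge\frac{\gamma s_*-C/r}{2s_*+1/r}.$$
The right side tends to $\gamma/2$ as $r\to\infty$. $\square$

### D. The exponent in closed form

For fast sampling, the exponent does not depend on $\bar\tau$ at all.

**Theorem 10.** Let $k_p,k_d>0$ and $0<\bar\lambda<1$, and let $\gamma_0$ be given by (6) and (7). Whenever Assumption A holds, $\gamma\ge\gamma_0$. Moreover, there is $\tau_0=\tau_0(k_p,k_d,\bar\lambda)>0$ such that, for every $\bar\tau\le\tau_0$, Assumption A holds and $\gamma=\gamma_0$.

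*Proof:* The first claim is (11). For the second, take $k_p=1$ as in Lemma 5. In this proof the constants do not depend on $\bar\tau$. The main step is to show that short sampling intervals add damping near $z_0$.

Put $\omega=\sqrt{\bar u}$. At $z_0$, one eigenvalue of $G_z$ is $\xi_1=\mathrm i\omega$. The other has real part $\operatorname{Re}\xi_2=-k_d\operatorname{Re}(1-z_0)<0$. Near $z_0$ we may therefore work in an eigenbasis of $G_z$ that depends analytically on $z$. By (4),
$$M_z(h)=e^{hG_z}-\tfrac{h^2}2zBG_z+O(h^3).$$
In this basis $B_{11}=d\xi_1/dz=1/Z'(\xi_1)$. Hence the entries of $M=M_z(h)$ satisfy, uniformly for $z$ near $z_0$ and small $h$,
$$|M_{11}|^2=e^{2h\operatorname{Re}\xi_1}-h^2\operatorname{Re}\frac{z\xi_1}{Z'(\xi_1)}+O(h^3),\qquad |M_{22}|^2\le1-ch,\qquad M_{12},M_{21}=O(h^2).$$

To find the sign of the $h^2$ term, note that
$$\operatorname{Re}\frac{Z'(\mathrm i\omega)}{\mathrm i\omega Z(\mathrm i\omega)}=-\frac1\omega\frac{d}{d\omega}\log|Z(\mathrm i\omega)|,\qquad \frac{d}{dw}\big|Z(\mathrm i\sqrt w)\big|^2=-\frac{2-2w-\kappa w^2}{(1+\kappa w)^2}.$$
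Since $\bar u<u_{\max}$, the first quantity is positive. A complex number and its reciprocal have real parts of the same sign. So $\operatorname{Re}\big(z\xi_1/Z'(\xi_1)\big)\ge c$ near $z_0$.

Thus there are an open neighborhood $\mathcal O$ of $z_0$ and a number $\tau_1>0$ such that, for $z\in\mathcal O$ and $h\le\tau_1$,
$$|My|^2\le\big(e^{2h\operatorname{Re}\xi_1}-ch^2\big)|y_1|^2+(1-ch)|y_2|^2+Ch^2|y_1||y_2|.$$
The last term is at most $ch^2|y_1|^2+C^2h^2|y_2|^2/(4c)$. After decreasing $\tau_1$, we obtain
$$|My|^2\le e^{2h\operatorname{Re}\xi_1}|y_1|^2+e^{-ch/2}|y_2|^2 .$$
Hence, for $\bar\tau\le\tau_1$, every $z\in\mathcal O$ with $G_z$ Hurwitz lies in $\mathcal S$. By conjugation the same holds near $\bar z_0$.

Remove these two neighborhoods from $\Sigma_{\theta_0}$ and add the segment $[-1,\bar\lambda]$. The result is a compact set on which $G_z$ is Hurwitz. By Lemma 2(b), it lies in $\mathcal S$ for small $\bar\tau$. For such $\bar\tau$, Assumption A holds and $\Sigma_{\theta_0}\cap\mathcal U=\{z_0,\bar z_0\}$. Lemma 5 now gives $\theta_*=\theta_0$. $\square$

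*Remark.* Polynomial growth does not require irregular sampling. Given $0<\varepsilon<\gamma_0$, choose $z$ near $z_0$ with $\operatorname{Re}\xi_1>0$, lying on the boundary of $E(\bar s,\theta)$ for some $\theta<\theta_0+\varepsilon$. For every sufficiently small $h$, the matrix $M_z(h)$ has an eigenvalue of modulus greater than one. In the proof of Lemma 7, use the word $(h,\dots,h)$ and the corresponding eigenvector, scaled so that $|y_N|=1$. Then $|y_k|\le1$ for all $k$, and only constant words occur. The proof of Lemma 8, with $(z,\bar s,\theta)$ in place of $(z_*,s_*,\theta_*)$, then gives an overshoot of at least $n^{\gamma_0-\varepsilon}$ for large $n$ on the graphs (14). The constant period $h$ does not depend on $n$.

## V. Numerical values

The simulations of [1] use $k_p=k_d=1$. For these gains, $\bar u$ is the positive root of
$$3u^2+(6+2\bar\lambda^2)u-6(1-\bar\lambda^2)=0,$$
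and $a(\bar u)^2=3/\big((1+\bar u)(3+\bar u)\big)$. Evaluating (7) gives the following values.

| $\bar\lambda$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\bar u$ | 0.725 | 0.667 | 0.552 | 0.377 | 0.142 | 0.015 |
| $\gamma_0$ | 0.128 | 0.204 | 0.286 | 0.401 | 0.616 | 0.871 |

For instance, let $\bar\lambda=1/2$ and $\bar\tau\le\tau_0$. Then $s_*=\bar s$ and $q=(2+\sqrt3)^2$, so the layers (14) have sizes
$$1,\ 1,\ 14,\ 14,\ 195,\ 195,\ 2716,\ 2716,\ \dots$$
On these graphs all disagreement modes decay with constants independent of $n$. Yet the largest disagreement can first grow by the factor $n^{\gamma_0+o(1)}$, with $\gamma_0\approx0.286$, and no admissible family of graphs has a larger exponent.

## VI. Conclusions and future work

A bound on the second largest eigenvalue is enough to certify sampled-data PD consensus for any number of agents, but it does not give a size-independent bound on their transient disagreement. Under uniform exponential stability of the modes in $[-1,\bar\lambda]$, the best possible bound is $n^\gamma$ up to a logarithmic factor. The exponent is given by (10), and by the closed formula (7) for sufficiently fast sampling.

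Three questions remain open. The threshold $\tau_0$ comes from a compactness argument, and an explicit value would be useful in design. The exact power of $\log n$ in Theorem 9(a) is not determined. Finally, Theorem 9(b) identifies the exponent only in the limit of a large degree bound, and its value for each fixed bound is unknown.
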